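# Approximating the Age and the Peak Age of Information in Single Buffer Polling Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$ asymmetric single buffer queues with Poisson arrivals, served without preemption by one server with Markovian routing. Known exact methods solve exponentially many equations. We give a randomized algorithm that approximates the Age of Information (AoI) of any queue within a factor $1\pm\varepsilon$, for service and switchover times that are finite mixtures of constants and exponentials with positive means. Its running time is polynomial in the input length, $1/\varepsilon$, the largest hitting time $\tau$ of the routing chain, and a bound $\gamma$ on normalized second moments. It needs no assumption on the load or on the ratios between time scales. For cyclic polling with constant or exponential times, it is a fully polynomial randomized approximation scheme. In contrast, the Peak Age of Information (PAoI) is NP-hard to approximate within an exponential factor under Markovian routing, even when $\tau=O(k)$ and $\gamma=2$. We also show that the dependence on neither $\tau$ nor $\gamma$ can be removed from the AoI algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

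## 1 Introduction

The age of a data source is the time since the generation of its newest delivered packet. Its time average is the AoI [2], and the average of its peaks is the PAoI [3]. PAoI is often used in place of AoI because it is regarded as the more tractable metric.

When many sources share one collector, such as a vehicle that visits underwater sensors, each source keeps only its newest packet until the collector arrives. This is a single buffer polling system. Each queue sees a server that takes vacations, and the vacations are dependent because a long one fills the other buffers.

Xu, Hou and Gautam [1] derived both metrics for i.i.d. vacations. For polling systems they obtained only the PAoI, by solving linear systems with $k(2^k-1)$ and $k^22^k$ equations, and left the AoI as future work. This raises two questions:

- Can the freshness of a polling system be evaluated, with guaranteed accuracy, in time polynomial in the number of queues?
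- Is PAoI in fact the easier metric?

Simulation does not settle either question. The number of polls per unit time can be exponential in the input length, overloaded groups of queues can stay busy for exponentially many polls, and rare long services can dominate the age.

Our contributions concern the two non-preemptive policies of [1]:

- We approximate AoI within $1\pm\varepsilon$ in time polynomial in the input length, $1/\varepsilon$, the hitting time $\tau$ and the moment bound $\gamma$ (Theorem 1). The same algorithm gives loss probabilities and utilizations within an additive $\varepsilon$.
- We prove that PAoI is NP-hard to approximate within an exponential factor on instances where this algorithm runs in polynomial time (Theorem 10). These instances use non-cyclic routing and widely separated rates.
- We prove that AoI becomes equally hard when either $\tau$ or $\gamma$ is unrestricted (Corollary 11).

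Section 2 reviews earlier work and Section 3 describes the model. Section 4 treats AoI, Section 5 treats PAoI, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Work

Single buffer polling goes back to the patrolling repairman of Mack, Murphy and Webb [4], who solved the symmetric case with constant times. Asymmetric systems were analyzed by Takine et al. [5] for cyclic routing, by Chung et al. [6] for Markovian routing, and by Lee and Sunjaya [7] for random routing. These analyses work with the joint contents of all buffers, and [1] builds on [5], [6]. The branching structure that makes many infinite buffer polling systems tractable [8] is absent here. We know of no earlier approximation scheme with a polynomial running time guarantee for this model.

Tripathi et al. [9] optimized the trajectory of a collector whose sources always have a fresh packet. They found that minimizing PAoI is easy and minimizing AoI is NP-hard. For evaluation with random arrivals, we find the opposite order. Gamarnik [10] proved undecidability results for stationary distributions of constrained random walks. Methods for metastable Markov chains, such as [11], work on an explicit state space, which here has size $k2^k$.

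We use several known tools. The graphical construction is that of Harris [12], and the merging of ancestral lines is familiar from population genetics [13]. Our coupling combines Nummelin splitting [14] with shift-coupling [15]. Finite-horizon probabilities are estimated with the algorithm of Arenas et al. [16] for nondeterministic automata, in the manner of work on reliability in acyclic networks [17], [18]. The main new step is to show that one run of polynomially many polls, from a suitable state, determines the AoI even when the chain mixes slowly.

## 3 System Model

Packets arrive at queue $j\in[k]$ as a Poisson process with rate $\lambda_j>0$. An accepted packet replaces any packet waiting in that buffer. Following [1], we consider two policies:

- **Conventional Buffer System (CBS):** arrivals at $j$ are rejected during a service at $j$ and accepted otherwise.
- **Buffer Relaxation System (BRS):** all arrivals are accepted.

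In *step* $n$ the server polls queue $J_n$. If its buffer is full, the server removes the packet, serves it for a time distributed as $H_{J_n}$, and delivers it. The server then chooses $J_{n+1}$ by an irreducible Markov chain and switches to it. The law of the switchover time may depend on both endpoints. All draws are otherwise independent.

Let $U_v$ be the switchover time out of $v$, with the destination random. We assume $h_j=E[H_j]>0$ and $u_v=E[U_v]>0$. All laws are finite mixtures of constants and exponentials. All parameters are rational, and $B$ is their total binary length. Define
$$\tau=\max_{v,w}E\big[\min\{n\ge1:J_n=w\}\mid J_0=v\big],\qquad \gamma=\max_{Y\in\{H_j,U_v\}}\frac{E[Y^2]}{E[Y]^2}.$$
Cyclic and symmetric random polling have $\tau=k$. Cyclic polling with constant or exponential times has $\gamma\le2$.

The state is $\xi_n=(J_n,S_n)$, where $S_n$ is the set of full buffers at the start of step $n$. Let $Q$ be its transition matrix and $Y_n$ the duration of step $n$. A switchover can fill all buffers, so the chain has one recurrent class.

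Write $\Delta_i$, $A_i$ and $\theta_i$ for the AoI, PAoI and throughput of queue $i$. By [1, Lemma 1 and Section 5],
$$A_i=1/\theta_i+h_i+G_i,\qquad 0\le G_i\le1/\lambda_i, \tag{1}$$
where $G_i$ is the mean waiting time of a delivered packet.

Fix the queue $i$. Let $D(t)$ be the time from $t$ until the first delivery at $i$ of a packet generated after $t$. The integrals of the age and of $D$ both measure the region $\{(t,t'):t<t'<t+D(t)\}$. Hence $\Delta_i$ is the long-run time average of $D$.

We couple processes as follows. For every step, draw in advance the next queue, a potential service interval, a switchover interval, and the Poisson points of all queues on both intervals. The service interval is used only if the polled buffer is full. Say that $(v,S)$ *dominates* $(v,S')$ if $S\supseteq S'$. Common draws preserve domination, and every interval used by the smaller process is used by the larger one.

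## 4 Age of Information for Polling Systems

**Theorem 1.** *For the model of Section 3, under CBS or BRS, there is a randomized algorithm with the following guarantee. Given a queue $i$ and $\varepsilon\in(0,1)$, it runs in time polynomial in $k,B,\tau,\gamma,1/\varepsilon$. With probability at least $3/4$, it returns $\Delta_i$ within a factor $1\pm\varepsilon$ and $\theta_i$ within an additive error $\varepsilon\min(\lambda_i,1/h_i)$.*

The second estimate gives the utilization $\theta_ih_i$ and the loss probability $1-\theta_i/\lambda_i$ within $\varepsilon$.

Let $s\ge k+B+\tau+\gamma+1/\varepsilon$ be an integer larger than a suitable absolute constant. Put $M=s^{c_0}$, where $c_0$ is a large absolute constant. We write $X\lesssim Y$ if $X\le s^CY$ for an absolute constant $C$ **that does not depend on $c_0$**. Thus $M$ can be made to exceed every quantity $\lesssim1$ that occurs below. A quantity is *negligible* if it is $2^{-\Omega(s^2)}$. All rates and means lie between $2^{-O(s)}$ and $2^{O(s)}$.

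We need one elementary fact. If $Y$ is some $H_j$ or $U_v$, and $\phi,\phi'$ are increasing concave functions that vanish at zero, then
$$E[\phi(Y)]\gtrsim\phi(EY),\qquad E[\phi(Y)\phi'(Y)]\lesssim E[\phi(Y)]\,E[\phi'(Y)]. \tag{2}$$
Indeed, with $Z=Y/EY$ we have $\min(1,Z)\phi(EY)\le\phi(Y)\le(1+Z)\phi(EY)$. Moreover $E[(1+Z)^2]\le3+\gamma$, and $E[\min(1,Z)]\ge E[Z/\gamma-Z^2/(4\gamma^2)]\ge3/(4\gamma)$.

### 4.1 One Initial Packet Determines the Future

Call $e_j=(j,\{j\})$ and $o_v=(v,\emptyset)$ *roots*. A process started at $(v,S)$ has the following *root processes*, driven by the same draws. One starts from $o_v$ at step 0. For each $j\in S$, one starts from $e_j$ at the first poll of $j$.

The original process dominates all its root processes. By induction on the step, every interval it uses is used by at least one of them. After polynomially many steps, a single root process suffices.

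**Lemma 2.** *There are integers $L,N$ with $10L\le N\lesssim1$ such that, from every initial state, the following hold except with negligible probability. Every queue is polled before step $L$, and $\xi_N$ equals the state of one of the root processes at step $N$.*

*Proof.* See Appendix A. ∎

### 4.2 Quiet States and Rounds

Number the queues so that $\lambda_1\ge\dots\ge\lambda_k$. Add an independent Poisson process with index 0 and rate $\lambda_0=\max(\lambda_1,1/\min_vu_v)$. It has no effect on the system. The *level* of a state $(1,S)$ is $\max S$, with $\max\emptyset=0$.

The process from $(1,[k])$ polls queue 1 at least $M/\tau$ times in expectation before step $M$. Some level is therefore seen at least $M/(\tau(k+1))$ times in expectation. Polynomially many simulations find, with probability at least $0.9$, a level $l$ whose expected count is at least half this value. Fix such an $l$.

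Put $F=\{1,\dots,l\}$ and $x_0=(1,F)$. A state is *quiet* if $x_0$ dominates it. The choice of $l$ has two consequences.

- **(Q1)** From every state, the number of steps until a quiet state has mean $\lesssim M$. For some $M_1\lesssim M$, it exceeds $mM_1$ with probability at most $2^{-ms^2}$, for every integer $m\ge1$.
- **(Q2)** From some quiet state $x_1$, the expected number of level-$l$ steps before step $M$ is $\gtrsim M$.

For (Q1), wait for a poll of queue 1 and compare with the process from $(1,[k])$, which becomes quiet within $M$ steps with probability $\gtrsim1$. Then repeat. For (Q2), apply the Markov property at the first quiet step.

To *settle* is to run $N$ steps and then continue until the state is quiet. A *round* starts in a quiet state and waits for the *bell*, which is the first point of Poisson process $l$, accepted or not. Let $\rho$ be the number of steps up to and including the one with the bell. The round then settles from $\xi_\rho$. A round may contain exponentially many steps.

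For settling from $x$, let $w(x)$ be its mean duration, $a(x)$ the probability that it serves $i$, and $b_t(x)$ the probability that it takes more than $t$ steps. Put $\nu_j=\min(1,\lambda_j/\lambda_l)$ and $\pi_j(Y)=E[1-e^{-\lambda_jY}]$. Give the roots the weights
$$q(o_v)=1,\qquad q(e_j)=\nu_j+\sum_c\nu_c\pi_j(H_c)+\sum_v\pi_j(U_v).$$
Summing over roots $z$, define
$$\kappa=\frac1{\lambda_l}+\sum_zq(z)w(z),\qquad \alpha=\sum_zq(z)a(z),\qquad \beta_t=\sum_zq(z)b_t(z).$$
Note that $w(e_c)\ge h_c$, $w(o_v)\ge u_v$ and $a(e_i)=1$. In particular $\kappa,\alpha\ge2^{-O(s)}$, so both absorb negligible errors.

**Lemma 3.** *From every quiet state:*

*(a) One round has mean duration $\lesssim\kappa$ and serves $i$ with probability $\lesssim\alpha$.*

*(b) Two consecutive rounds have mean duration $\gtrsim\kappa$, serve $i$ with probability $\gtrsim\alpha$, and take more than $t$ steps with probability $\gtrsim\beta_t$.*

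*(c) For every stopping step $n\le\rho$, settling from $\xi_n$ takes more than $t+L$ steps with probability $\lesssim\beta_t$, up to a negligible error.*

*Proof.* Up to negligible errors,
$$\phi(v,S)\le\phi(o_v)+\sum_{j\in S}\phi(e_j)\quad(\phi=w,a),\qquad b_{t+L}(v,S)\le b_t(o_v)+\sum_{j\in S}b_t(e_j). \tag{3}$$
Indeed, each interval before step $N$ belongs to the settling of some root process. From step $N$ on, Lemma 2 identifies the process with one root process, whose settling ends no earlier. The exceptional event contributes negligibly by (Q1).

Next we show
$$\Pr(j\in S_n\text{ for some }n\le\rho)\lesssim q(e_j),\qquad E\sum_{n<\rho}Y_n\lesssim\kappa. \tag{4}$$
The probability that $j$ is initially full or has an arrival by the bell is at most $\nu_j$. In particular, the bell falls in a service at $c$ with probability at most $\nu_c$. Apply (2) with $\phi'(y)=1-e^{-\lambda_ly}$ to each service at $c$ that starts before the bell, and sum. This gives
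$$E[\phi(\text{length of the interval with the bell});\ \text{it is a service at }c]\lesssim\nu_cE[\phi(H_c)].$$
The same holds for switchovers out of $v$, with $E[\phi(U_v)]$ on the right. If the bell falls in a service, the following switchover is a fresh draw. Taking $\phi(y)=1-e^{-\lambda_jy}$ for $j>l$, and then $\phi(y)=y$, proves (4). The case $j\le l$ is trivial. Now (3) and (4) give (a) and (c).

For (b), we claim that every root $z$ satisfies
$$\Pr(\xi_n\text{ dominates }z\text{ for some }n<\rho+N)\gtrsim q(z). \tag{5}$$
This is clear for $o_v$. Queue $c$ has an arrival by the bell with probability at least $\nu_c/2$. So, with probability at least $\nu_c/4$, its first service starts before step $\rho+L$. This event is known when that service starts. For $j\ne c$, the service then fills $j$ with probability $\pi_j(H_c)$. Likewise, the first switchover out of $v$ fills $j$ with probability $\pi_j(U_v)$. A full buffer is polled within $L$ further steps with probability at least $1/2$. This bounds each of the $2k+1$ terms of $q(e_j)$ and proves (5).

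Start a process from $z$ at the first step given by (5). The second round ends at a quiet step no earlier than $\rho+2N$, so the dominated process has settled by then. Also, the bell takes mean time $1/\lambda_l$. This proves (b). ∎

### 4.3 Time Averages from One Short Run

The *segment* is the process from $x_0$ up to its first quiet step $\sigma\ge M$. Let $T$ be its duration and $p$ the probability that it serves $i$. By (Q1), $E\sigma\lesssim M$.

**Lemma 4.** *We have $M\kappa\lesssim ET\lesssim M\kappa$, $p\gtrsim\alpha$, and $\beta_t\lesssim1/t$ for $1\le t\le M$.*

*Proof.* The first $M$ rounds cover the segment, so $ET\lesssim M\kappa$.

Run successive rounds from $x_1$, and let $R$ be the number begun before step $M$. A round has at most $N$ level-$l$ steps from step $\rho$ on. If $l\ge1$, then before step $\rho$ buffer $l$ can be full only until its first poll. If $l=0$, then $E\rho\lesssim1$ by (2). Thus a round has $\lesssim1$ level-$l$ steps in expectation, and (Q2) gives $ER\gtrsim M$.

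Define $\sigma_1,T_1,p_1$ like $\sigma,T,p$, but from $x_1$. The first $R+1$ rounds end no later than two fresh rounds begun at $\sigma_1$. Sum Lemma 3(b) over the pairs of rounds $(m,m+1)$ with $m\le R$, and apply Lemma 3(a) to the two fresh rounds. We obtain
$$\kappa\,ER\lesssim ET_1+\kappa,\qquad \alpha\,ER\lesssim Mp_1+\alpha,\qquad \beta_t\,ER\lesssim 2M/t+2.$$
The last bound holds because the first $R-1$ rounds have fewer than $M$ steps in total.

For $c_0$ large, these bounds give the claims for $\beta_t$, $T_1$ and $p_1$. Since $x_0$ dominates $x_1$, we have $\sigma\ge\sigma_1$, $T\ge T_1$ and $p\ge p_1$. ∎

Write $\operatorname{osc}g$ for the largest difference between the values of $g$ at two quiet states.

**Lemma 5.** *From every quiet state there is a stopping step $n_*$, at which the state is quiet and which occurs within $\lesssim1$ rounds, with the following property. If $|g(x)-E_xg(\xi_{n_*})|\le e$ for all quiet $x$, then $\operatorname{osc}g\lesssim e$.*

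*Proof.* See Appendix B. ∎

**Corollary 6.** *Suppose a step from $x$ earns a nonnegative reward with mean $r(x)$, and let $\bar r$ be the long-run reward per unit time. If a round from any quiet state has mean reward $\lesssim\omega\kappa$, then*
$$\left|\frac{E\sum_{n<\sigma}r(\xi_n)}{ET}-\bar r\right|\lesssim\frac{\omega+\bar r}{M}.$$

*Proof.* Put $y(x)=E_xY_0$. The chain is finite with one recurrent class, so $g-Qg=r-\bar ry$ has a solution. For any stopping step $n$ with finite mean,
$$g(x)-E_xg(\xi_n)=E_x\sum_{m<n}(r-\bar ry)(\xi_m).$$
With $n=n_*$, Lemmas 3 and 5 give $\operatorname{osc}g\lesssim(\omega+\bar r)\kappa$. Now take $x=x_0$ and $n=\sigma$, and divide by $ET\gtrsim M\kappa$. ∎

### 4.4 From the Segment to the Age

Put $d(x)=E_xD(0)$ and
$$\Gamma_0=\max\Big\{\max_vu_v,\ \max_jh_j\min(1,\lambda_jh_j)\Big\},\qquad \Gamma_j=\Gamma_0+\frac1{\lambda_j}+h_j,\qquad\Gamma=\Gamma_i.$$

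**Lemma 7.** *We have $\kappa\lesssim\Gamma\lesssim\Delta_i$, and $d(x)\lesssim\Gamma$ for quiet $x$. Over a round from any quiet state, both $E\sum Y_n^2$ and $E\int D(t)\,dt$ are $\lesssim\Gamma\kappa$.*

*Proof.* See Appendix C. ∎

Give each step the integral of $D$ over it as its reward. Corollary 6 yields
$$\left|\frac{E\int_0^TD(t)\,dt}{ET}-\Delta_i\right|\lesssim\frac{\Delta_i}{M}. \tag{6}$$

The numerator still depends on the distant future, since the next arrival at $i$ may be exponentially many steps away. Let $V$ be the time from the last accepted arrival at $i$ in the segment until $T$, with $V=T$ if there is none. Then
$$E\int_0^TD(t)\,dt=EW+E[V\,d(\xi_\sigma)],\qquad W=\int_0^{T-V}D(t)\,dt+\frac{V^2}2. \tag{7}$$
The variable $W$ is known after the first visit to $i$ at or after step $\sigma$. To handle the other term, let $d_*=s^C\Gamma$ be the bound on $d$ at quiet states from Lemma 7. Define
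$$\hat d=\begin{cases}0,&i\in F,\\ \min\{d_*,\ E[\min(D(0),T)]/p\},&i\notin F.\end{cases}$$

**Lemma 8.** *We have $|E[Vd(\xi_\sigma)]-\hat d\,EV|\lesssim\Gamma\,ET/\sqrt M$. If $i\notin F$, then also $EV\lesssim\sqrt M\,p\,\Gamma$.*

*Proof.* See Appendix D. ∎

The remaining expectations involve only polynomially many steps, but rare events can dominate them.

**Lemma 9.** *In time polynomial in $s$, and with probability at least $0.9$, one can estimate:*

- *$ET$, $EV$ and $E[\min(D(0),T)]$ within $ET/M$;*
- *$EW$ within $\Gamma\,ET/M$, and $p$ within $p/M$;*
- *the mean number of services at $i$ in the segment within $\min(\lambda_i,1/h_i)\,ET/M$.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 1.* Choose $l$, compute the estimates of Lemma 9, and insert them in
$$\hat\Delta=\frac{EW+\hat d\,EV}{ET}.$$
If $i\notin F$, the error in $\hat d$ is $\lesssim(ET/p+\Gamma)/M$. Since $EV\le ET$ and $EV\lesssim\sqrt Mp\Gamma$, the estimated numerator has error $\lesssim\Gamma\,ET/\sqrt M$. The same bound is immediate if $i\in F$. By (6), (7) and Lemmas 7 and 8, the total relative error is $\lesssim M^{-1/2}$. This is below $\varepsilon$ for $c_0$ large.

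For the throughput, give reward 1 to each service at $i$. The mean reward of a round is $\lesssim\kappa/h_i$. It is also $\lesssim\mathbf 1_{i\in F}+\lambda_i\kappa\lesssim\lambda_i\kappa$, because $\lambda_i\kappa\ge1$ for $i\in F$. Since $\theta_i\le\min(\lambda_i,1/h_i)$, Corollary 6 and Lemma 9 finish the proof. ∎

## 5 Peak Age of Information for Polling Systems

By (1), approximating PAoI can require the throughput to a small *relative* error. A fast queue may deliver most of its packets in rare periods when all other queues are empty. Such periods barely affect a time average, but they can control an average over peaks.

**Theorem 10.** *Consider CBS or BRS with Markovian routing, exponential service times, equal constant switchover times and $\tau=O(k)$. For every fixed $\varepsilon>0$, it is NP-hard to approximate the PAoI of a given queue within a factor $2^{B^{1-\varepsilon}}$. It is also NP-hard to approximate $\frac1k\sum_jA_j$ within a factor $1+k^{-4}$.*

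*Proof.* We reduce from Hamiltonian Path. Take 12 disjoint copies of the given graph, with $n$ vertices in total. In a yes-instance, 12 disjoint paths cover the vertices. In a no-instance, at least 24 are needed.

Let $\delta=2^{-n^a}$ for a fixed integer $a\ge2$, so that $n^{O(n)}=\delta^{-o(1)}$. Let $\eta=\delta^{3n+19}$. The queues are:

| Queue | Arrival rate | Mean service time |
|---|---|---|
| each vertex | $\delta^{-2}$ | $1$ |
| hub $b$ | $\delta^{-4}$ | $1$ |
| fast queue $f$ | $1/\eta$ | $\eta$ |

Every switchover takes time $\eta$. From a vertex, the server moves to each neighbor with probability $\delta/n$, and otherwise to $f$. From $f$ it moves to $b$, and from $b$ to a uniform vertex. Thus $\tau=O(n)$.

Call the vertices and the hub *main* queues. Their total arrival rate is $\Lambda=\Theta(\delta^{-4})$. A *flood* is a main service during which every main queue has an arrival, accepted or not. A main service fails to be a flood with probability at most $(n+1)\delta^2$. An *idle period* starts when a main service leaves all main buffers empty, and ends at the next main arrival.

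An idle period has $\Theta(1/(\Lambda\eta))=\Theta(\delta^{-3n-15})$ steps in expectation, and a constant fraction of them serve $f$. Once a main buffer is full, a main service starts within $O(n)$ expected steps. Hence main services occur at rate $1+O(\delta)$.

Except with probability $O(\delta)$, the main service after a vertex service is at the hub, and the one after a hub service is at a uniform vertex. So
$$\theta_b=\tfrac12+O(\delta),\qquad\theta_v=\tfrac1{2n}+O(\delta). \tag{8}$$
In particular, hub floods occur at rate $\Theta(1)$. If $\iota$ is the rate of idle periods, then
$$\Omega(\iota\,\delta^{-3n-15})\le\theta_f\le O(n+\iota\,\delta^{-3n-15}). \tag{9}$$
The upper bound also holds for the rate of polls of $f$.

*Yes-instance.* After a hub flood, let the server follow the 12 paths, returning through $f$ and $b$ after each. This has probability $\delta^{n-12+o(1)}$. Require that no vertex has an arrival along the way, and that the final hub service, if there is one, has no main arrival.

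Each of the at most $n+11$ earlier main services meets this requirement with probability at least $\delta^2/(2n)$. The final one does so with probability at least $\delta^4/2$. The short intervals do so jointly with probability at least $1/2$. An idle period then starts before the next flood. Therefore $\iota\ge\delta^{3n+14+o(1)}$.

*No-instance.* Consider the start of a service at a vertex $v$, with arbitrary buffer contents. We claim that the probability that the next vertex service is at $w$, with no flood before it, is $O(n^2)\delta^3$ if $vw$ is an edge and $O(n^2)\delta^4$ otherwise.

If the server avoids the hub, the service at $v$ must not be a flood, and the server must move along at least one edge. It must move along at least two if $vw$ is not an edge. If the server passes the hub, then either the service at $v$ has no hub arrival, or both it and the next hub service are not floods. This proves the claim.

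After a flood, at least $n-1$ vertices are full. Suppose an idle period starts before the next flood. The vertex services in between form a sequence of length $m=n-1+e$, with $e\ge0$, that contains at least $n-1$ distinct vertices. Let $z$ be the number of consecutive pairs that are not edges.

Cut the sequence at these pairs, delete repeated occurrences, and add the missing vertex if there is one. This gives a cover by at most $2+z+e$ disjoint paths, so $z\ge22-e$. The sequence therefore has probability at most
$$O(n^2)^m\,\delta^{3(m-1)+z}\le O(n^2)^m\,\delta^{3n+16+2e}.$$
Summing over the $n^m$ sequences and over $e$ gives $\delta^{3n+16-o(1)}$. After each idle period, the next main service is a flood with probability at least $1/2$. Hence $\iota\le\delta^{3n+16-o(1)}$.

*The gap.* By (9), $\theta_f\ge\delta^{-1+o(1)}$ in a yes-instance and $\theta_f=O(n)$ in a no-instance. By (1), $A_f\le\delta^{1-o(1)}$ in the first case and $A_f=\Omega(1/n)$ in the second. Since $B=O(n^{a+3})$, the ratio exceeds $2^{2B^{1-\varepsilon}}$ when $a$ and $n$ are large.

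By (1) and (8), the PAoI values of the main queues sum to $3+n(2n+1)+O(n^3\delta)$ in both cases. The averages across queues therefore differ by a factor $1+\Omega(n^{-3})$. ∎

The same construction shows that both parameters in Theorem 1 are needed.

**Corollary 11.** *Under CBS or BRS, for every fixed $\varepsilon>0$, it is NP-hard to approximate AoI within $2^{B^{1-\varepsilon}}$ if (a) $\gamma=2$ and $\tau$ is unrestricted, or (b) $\tau=O(k)$ and $\gamma$ is unrestricted.*

*Proof.* Neither modification below affects (9) or the bounds on $\iota$.

(a) Add a queue $g$ with rate 1 and exponential service of mean $\eta$. From $f$, the server visits $g$ on its way to $b$ with probability $\delta^{3n+15}$. An idle period then includes a poll of $g$ with probability $\Omega(1)$.

In a yes-instance, an idle period is reached from any state in mean time at most $\delta^{-3n-14-o(1)}$, so $\Delta_g\le\delta^{-3n-14-o(1)}$. In a no-instance, $\theta_g=O(n\delta^{3n+15})$. Jensen's inequality gives $\Delta_g\ge1/(2\theta_g)=\Omega(\delta^{-3n-15}/n)$.

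(b) Let the service at $f$ take time $\eta^{-2}$ with probability $\eta^3$, and be unchanged otherwise. Its mean is still $O(\eta)$. For the hub, $D(t)$ is the remainder of the current interval plus a time with conditional mean $O(1)$. The time average of that remainder is $\theta_f/(2\eta)+O(1)$. Thus $\Delta_b=\theta_f/(2\eta)+O(1)$, and the gap for $\theta_f$ carries over. ∎

## 6 Concluding Remarks

For non-preemptive single buffer polling with polynomially bounded $\tau$ and $\gamma$, AoI has a fully polynomial randomized approximation scheme. PAoI has none unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The difference arises because AoI weights each regime of the system by its share of time, while PAoI weights it by its share of deliveries.

The polynomial in Theorem 1 has a large degree, and we do not propose the algorithm as a practical replacement for simulation. Theorem 10 uses exponentially separated rates and a specially designed routing chain. The complexity of approximating PAoI under cyclic routing remains open. We have also not treated the preemptive policy of [1].

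## Appendix A: Proof for Lemma 2

Take $L=\lceil10\tau s^2\rceil$. For any $N\lesssim1$, every $L$ consecutive steps before step $N$ poll all queues, except with negligible probability. Assume this event, and put $K=2L$.

List the used intervals in time order. Add a fictitious poll of every queue at step $N$. The *window* of a poll of $j$ consists of the intervals since the previous poll of $j$, or since step 0. Under CBS we omit the service at $j$ itself. A window has at most $K$ consecutive intervals. A poll finds a packet exactly when its window contains an arrival at $j$, or when it is the first poll of an initially full queue.

**Records.** Call an interval a *record* if it is at least as long as each of the $K$ intervals before it. Suppose $RK+1$ consecutive intervals contain no record. Moving repeatedly to a longer predecessor gives $R$ intervals with strictly monotone lengths, with consecutive ones at most $K$ steps apart.

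Among the potential intervals there are at most $2N(2K+1)^R$ sequences with this spacing. Given the routing, their lengths are independent and have at most $2k^2$ distinct laws. If a sequence uses these laws $r_1,r_2,\dots$ times, it is strictly monotone in the given direction with probability at most
$$\prod_m\frac1{r_m!}\le\frac{(2k^2)^R}{R!}.$$
For $R=12k^2(2K+1)$, the union bound is at most $2N2^{-R}$, which is negligible. We can therefore choose $N\lesssim1$ so that, except with negligible probability, steps $L,\dots,N-1$ contain $K^2s^2$ records that are more than $K$ intervals apart.

**Lineages.** Condition on the routing, all lengths, and the outcomes of all polls. Distinct polls depend on disjoint parts of the Poisson processes. For each successful poll, other than the first poll of an initially full queue, choose uniformly one arrival at that queue in its window. Call the interval containing it the *parent*. The parents are conditionally independent, and each is chosen from its window with probability proportional to length.

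The *lineage* of $j\in S_N$ starts at the parent of its fictitious poll. Whenever it is at a service, it moves to the parent of that service's poll. It ends at a switchover or at the first service of an initially full queue.

Expose two lineages backward in time, one chosen record at a time. Given that a lineage jumps from after a record to that record or earlier, it lands on the record with probability at least $1/K$. Two lineages that have not met use distinct polls. If both pass the record, they therefore meet there with probability at least $K^{-2}$. No jump passes two chosen records.

Thus two lineages both reach a step before $L$ without meeting with probability at most $(1-K^{-2})^{K^2s^2}$. Except with negligible probability, all lineages that reach a step before $L$ end at the same interval. All others end at switchovers in steps $L$ or later.

If the common interval is the first service of an initially full queue $j$, then the root process from $e_j$ uses every interval of every lineage. Otherwise the root process from $o_v$ does. That root process contains $S_N$ at step $N$, and domination gives equality. ∎

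## Appendix B: Proof for Lemma 5

Apply Lemma 2 to $x_0$, and choose the most likely root and starting step. This gives a root $z\in\{o_1\}\cup\{e_j:j\in F\}$, an integer $m\le N$, a number $\vartheta\gtrsim1$ and a probability law $\psi$ such that
$$\vartheta\psi\le Q^m(z,\cdot),\qquad\vartheta\psi\le Q^N(x_0,\cdot).$$
*Mark* an $m$-step run from $z$ that ends at $y$ with probability $\vartheta\psi(y)/Q^m(z,y)$. The run is marked with probability $\vartheta$, and a marked endpoint has law $\psi$. Mark $N$-step runs from $x_0$ in the same way.

We place the process between two copies started from $\psi$ at different steps.

**The lower copy.** Start from a quiet state $x$, and let $n_0$ be the first step at which the process dominates $z$. Start a copy $Z$ from $z$ at that step. Let $\mathcal E$ be the event that $n_0<\rho+N$ and this copy is marked. Since $q(z)\ge1$, (5) gives $\Pr(\mathcal E)\gtrsim1$.

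**The upper copy.** Starting at $\min(n_0,\rho)$, settle repeatedly. This produces quiet steps $t_1<t_2<\cdots$ that are at least $N$ apart. On $\mathcal E$ we have $t_2\ge n_0+m$. By Lemmas 3(c) and 4, each settling takes more than $t+L$ steps with probability $\lesssim1/t$, for $t\le M$.

At each of $t_2,t_3,\dots$, start a copy from $x_0$ and try to mark it $N$ steps later. Each trial succeeds with conditional probability $\vartheta$. Let $Z'$ be the first marked copy.

Condition on $\mathcal E$ from now on, and count steps from $n_0+m$. Let $\zeta$ be the step at which $Z'$ is marked. Choose first the number of trials and then $t$, both $\lesssim1$, to obtain $n_1\lesssim1$ with
$$\Pr(\zeta>n_1)\le\frac1{20k}.$$
The state $Z_0$ has law $\psi$. Given $\zeta$, the state $Z'_\zeta$ also has law $\psi$. For $n\ge\zeta$, $Z'_n$ dominates $\xi_n$, which dominates $Z_n$.

**The copies merge.** Let $|\cdot|$ count full buffers, and put $\mu_n=E|Z_n|\in[0,k]$. Then $E[|Z'_n|\mid\zeta]=\mu_{n-\zeta}$ for $n\ge\zeta$. Shifting the range of a sum of the $\mu_n$ by at most $n_1$ changes it by at most $kn_1$. With $n_2=20kn_1$, it follows that
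$$\sum_{n=n_1}^{n_1+n_2-1}E\big[|Z'_n|-|Z_n|;\ \zeta\le n_1\big]\le kn_1+kn_2\Pr(\zeta>n_1)\le\frac{n_2}{10}.$$
Unequal copies differ in at least one buffer, and equal copies stay equal. Hence $\xi_{n_1+n_2}=Z_{n_1+n_2}$ with probability at least $3/4$. The conditional law of $\xi_{n_1+n_2}$ is thus within total variation $1/4$ of $\psi Q^{n_1+n_2}$, which does not depend on $x$.

Return to the original numbering. Let $n_*$ be the first quiet step at or after $\min(n_0,\rho+N)+m+n_1+n_2$. It occurs within $1+m+n_1+n_2\lesssim1$ rounds. For any two quiet initial states, the laws of $\xi_{n_*}$ share mass at least $\chi=\frac12\min_x\Pr_x(\mathcal E)\gtrsim1$. Therefore $\operatorname{osc}g\le2e+(1-\chi)\operatorname{osc}g$. ∎

## Appendix C: Proof for Lemma 7

Call queue $c$ *big* if $h_c>4k\Gamma_0$. A big queue has $\lambda_ch_c^2\le\Gamma_0$, so the big queues have total load at most $1/4$. Call time outside big services *ordinary*. A step has mean ordinary time $\lesssim\Gamma_0$.

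Consider a period that starts from $(v,S)$ and stops at the end of an interval. Wald's identity bounds its mean time in big services by $\sum_{c\text{ big}}h_c(\mathbf1_{c\in S}+\lambda_cE[\text{duration}])$. Hence
$$E[\text{duration}]\le\frac43\Big(E[\text{ordinary time}]+\sum_{c\in S,\ c\text{ big}}h_c\Big). \tag{10}$$
Apply this to the segment. Since $\sum_{c\in F}h_c\le\kappa$, Lemma 4 gives $M\kappa\lesssim M\Gamma_0+\kappa$. So $\kappa\lesssim\Gamma_0$.

From any state, the mean ordinary time until queue $j$ delivers a newly generated packet is $\lesssim\Gamma_j$. Indeed, the first accepted arrival takes mean time at most $h_j+1/\lambda_j$. By (2), the ordinary part of the interval containing it has mean $\lesssim\Gamma_0$. Delivery then takes at most $\tau+1$ further steps in expectation. By (10),
$$d(v,S)\lesssim\Gamma+\sum_{c\in S,\ c\text{ big}}h_c. \tag{11}$$
In particular, $d\lesssim\Gamma$ on quiet states.

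**Lower bound on the age.** At least $3/4$ of all time is ordinary. Thus $\theta_j\gtrsim1/\Gamma_j$, and every queue is polled at rate $\gtrsim1/\Gamma_0$. Since $D(t)$ is at least the remainder of the current interval,
$$\Delta_i\gtrsim\max_j\frac{h_j^2}{\Gamma_j}+\max_v\frac{u_v^2}{\Gamma_0}.$$
If $\Gamma_0=h_j\min(1,\lambda_jh_j)$, then $\Gamma_j\le3h_j^2/\Gamma_0$. Otherwise $\Gamma_0=u_v$ for some $v$. In both cases $\Delta_i\gtrsim\Gamma_0$. Also $\Delta_i\ge1/\lambda_i+h_i$, since a new packet must arrive and be served. So $\Delta_i\gtrsim\Gamma$.

**Bounds for a round.** The mean number of packets at $c$ in a round, including an initial one, is $\lesssim\mathbf1_{c\in F}+\lambda_c\kappa\lesssim\lambda_c\kappa$. The squared services at a big queue therefore contribute $\lesssim\lambda_c\kappa h_c^2\le\kappa\Gamma_0$. Every other interval has second moment $\lesssim\Gamma_0$ times its mean. Hence $E\sum Y_n^2\lesssim\kappa\Gamma_0$.

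By (11),
$$E\int D(t)\,dt\lesssim E\sum_nY_n\Big(Y_n+\Gamma+\sum_{c\in S_{n+1},\ c\text{ big}}h_c\Big).$$
Use $Y_nh_c\le Y_n^2+h_c^2$. A full buffer is polled within $\tau+1$ steps in expectation, so $E\sum_n\mathbf1_{c\in S_{n+1}}\lesssim\lambda_c\kappa$. Every term is thus $\lesssim\kappa\Gamma$. ∎

## Appendix D: Proof for Lemma 8

Since $ET\gtrsim M\kappa$, it suffices to bound the error by $\lesssim\sqrt M\kappa\Gamma$.

**Case $i\in F$.** By (5), each round serves $i$ with probability $\gtrsim1$. The second service at $i$ always delivers a newly generated packet, so $d\lesssim\kappa$ on quiet states. By (7) and Lemma 7, $E[V^2]\lesssim M\kappa\Gamma\lesssim M\Gamma^2$. Hence $E[Vd(\xi_\sigma)]\lesssim\kappa\sqrt M\,\Gamma$.

**Case $i\notin F$.** Buffer $i$ is empty in quiet states. Between two quiet steps, $i$ is therefore served if and only if it has an arrival. For a quiet $x$ and a quiet stopping step $n$ reached at time $T_n$,
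$$d(x)=E_x[\min(D(0),T_n)]+E_x[d(\xi_n);\ i\text{ is not served before step }n]. \tag{12}$$
We apply (12) three times.

1. With two rounds, Lemma 3 gives $d\lesssim\kappa/\alpha$ on quiet states.
2. With $n=n_*$, the probability of a service at $i$ is $\lesssim\alpha$. So $|d(x)-E_xd(\xi_{n_*})|\lesssim\kappa$, and Lemma 5 gives $\operatorname{osc}d\lesssim\kappa$.
3. With $x=x_0$ and $n=\sigma$, we get $|p\,d(x_0)-E[\min(D(0),T)]|\lesssim\kappa$.

It follows that $|d(\xi_\sigma)-\hat d|\lesssim\kappa/p$, since truncation at $d_*$ can only reduce this difference. It remains to prove $EV\lesssim\sqrt Mp\Gamma$.

Let $X$ be the first arrival time at $i$. Optional stopping gives $E[V;X>T]\le E[\min(X,T)]=p/\lambda_i$.

On $\{X\le T\}$, write $V=V'+V''$, where $V''$ is the part during which arrivals at $i$ are rejected. This part lies within one service at $i$. From the first such service, the segment has $\lesssim M$ further steps in expectation. Bounding the longest service by the root of the sum of squares gives $EV''\lesssim p\sqrt Mh_i$.

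If $V'>t$, then some interval of the segment has one of two properties. Either it has length at least $t/2$ and no arrival at $i$ in its last $t/2$ time units, or the first $t/2$ units of accepting time after its start contain no arrival at $i$. Given the past at the start of an interval, each property has probability at most $e^{-\lambda_it/2}$. Thus $\Pr(V'>t)\lesssim Me^{-\lambda_it/2}$.

Splitting at $t=2s^2/\lambda_i$, and using $p\gtrsim\alpha\ge2^{-O(s)}$, gives $E[V';X\le T]\lesssim p/\lambda_i$. The three bounds together prove the claim. ∎

## Appendix E: Proof for Lemma 9

We use the following result [16, Theorem 3.2]. Given a nondeterministic finite automaton and a length in unary, the number of accepted words of that length has a fully polynomial randomized approximation scheme. After polynomial preprocessing with exponentially small failure probability, uniform accepted words can be generated in expected polynomial time.

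Let $M_2=M+M_1+L+1\lesssim M$. By (Q1), the first $M_2$ steps determine all variables in the lemma, except with negligible probability. Their second moments are $2^{O(s)}$, so this exception changes their means negligibly.

**Decomposition.** Divide lengths into the bin $\{0\}$ and geometric bins of ratio $1+1/M_2$. Positive lengths outside $[2^{-s^2},2^{s^2}]$ have negligible probability, so polynomially many bins suffice. A *cell* is the event that a specified potential interval is used, that its step polls a specified queue, and that its length is in a specified bin.

Each required mean is a sum of polynomially many terms $E[\phi_C;C]$. Here $C$ is a cell or an intersection of two cells, $\phi_C$ is computable from the path, and $0\le\phi_C\le b_C$, as follows.

- For $T$, $V$ and $\min(D(0),T)$, split the time by intervals, and let $b_C$ be the upper end of the bin. Then $\sum b_C\Pr(C)\lesssim M\kappa$.
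- The variable $W$ is the area of a set of pairs of times. Split it by pairs of intervals, and let $b_C$ be the product of the two upper ends. Then $\sum b_C\Pr(C)\lesssim E[(\sum_{n<M_2}Y_n)^2]\lesssim M^2\kappa\Gamma$.
- For $p$ and the service count, use the cells of services at $i$, with $b_C=1$. Then $\sum\Pr(C)$ is both $\lesssim M^2\alpha$ and $\lesssim M\kappa\min(\lambda_i,1/h_i)$.

These bounds follow from Lemmas 3 and 7, because $M_2$ rounds cover $M_2$ steps. By Lemma 4, it now suffices to estimate every term within $M^{-4}b_C\Pr(C)$, up to negligible errors.

**Rounding.** Extend every potential interval to the upper end of its bin, with additional Poisson points on the extension. Let $C^+$ be the event corresponding to $C$ in this rounded system. Monotonicity gives $C\subseteq C^+$.

A service is used exactly when a chain of accepted arrivals leads to it from an initial packet or a switchover. Each link of the chain is an arrival that causes the next service in the chain. Thus $C^+$ has a witness consisting of at most $2M_2$ pairs of an interval and a queue.

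Condition on the routing, the lengths, and the arrival indicators of the rounded system, and fix a witness. Each of its pairs has a point in the original interval with probability at least $(1+1/M_2)^{-1}$, independently of the others. Hence $\Pr(C^+)\le e^2\Pr(C)$.

**The automaton.** Encode the rounded system by a uniform binary word. Step by step, the word determines the next queue, the two bins, and the arrival indicator of each queue in each interval. Each variable is generated by comparing an $O(s^2)$-bit number with polynomially many thresholds. This causes negligible error and needs polynomially many automaton states.

An automaton for $C^+$ stores its place in the word, the current and next server positions, and the current bins. It guesses at most two chains. For each chain it remembers only the queue at which the chain is waiting and the link being checked. Its size is polynomial.

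By the cited theorem, we can estimate $\Pr(C^+)$ to relative error $M^{-5}$ and sample words conditional on $C^+$. Given a word, we sample the original lengths, the original arrival indicators, and the last arrival at $i$ in each original interval. Their conditional laws have explicit elementary distribution functions, so polynomial precision makes the error negligible. These data determine $\phi_C\mathbf1_C\in[0,b_C]$.

By Hoeffding's inequality, polynomially many samples estimate $E[\phi_C\mathbf1_C\mid C^+]$ within $M^{-5}b_C$. Multiplying by the estimate of $\Pr(C^+)$ gives the required accuracy. Standard amplification makes all estimates hold together with probability at least $0.9$. ∎
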